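# A short convergence proof for stochastic approximation of CVaR-based variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verbree and Cherukuri proposed three stochastic approximation schemes for strictly monotone variational inequalities defined by the conditional value-at-risk (CVaR). They showed that, given enough samples per iteration, each scheme approaches any prescribed neighborhood of the solution. We derive all three results from one supermartingale inequality, with no continuous-time approximation. The idea is to measure the distance to a small convex set around the solution. Monotonicity makes this set sharp, and sharpness absorbs the entire estimation error. The resulting sample sizes and penalty parameter do not depend on a bound on the iterates.

## I. Introduction

Equilibria of games with risk-averse players can often be written as solutions of a variational inequality (VI) whose map consists of the CVaR of random costs. A stochastic approximation (SA) scheme replaces this map by an empirical estimate. With a bounded number of samples per iteration, the bias of the estimate persists, so the natural goal is convergence to a neighborhood of the solution. Verbree and Cherukuri [1] obtain this for a projected algorithm and for two variants that avoid projecting onto the feasible set. Our purpose is to give a simpler proof.

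*Literature review:* The analysis in [1], like that of its precursor [2], adapts theorems of Kushner and Clark [3] to approximate the iterates by a perturbed differential equation, and then studies the stability of that equation. For the projected algorithm it also needs an existence theorem for projected dynamical systems and Moreau's decomposition. The recent treatment of persistent bias in [4] also works in continuous time, through input-to-state stability of differential inclusions.

We use the supermartingale method of Robbins and Siegmund [5]. The closest technique is that of Liu, Xie, and Zhang [6], who apply this method to the squared distance from a scalar process to an interval, assuming bounds on the drift and the increments of the process. We take the distance to a set in the state space, so no intermediate process has to be estimated.

Our sharpness condition is modeled on weak sharpness [7], [8], which is imposed on the solution set in the SA analyses [9], [10]. That sharp minima tolerate small persistent errors is known for subgradient methods [11]. The primal-dual cross term in our last proof is a familiar device, see [12], and the bound on the CVaR error through distribution functions is also known, see [13].

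*Statement of contributions:* Our *first contribution* is the observation that the hypotheses of [1] already provide sharpness, once the solution is replaced by a small set around it. Convergence of the projected algorithm then follows by expanding one square. The error is never split into bias and noise, and the only limit theorem used is the convergence of nonnegative supermartingales. Our *second contribution* is to obtain the other two results from the same lemma, by changing the map and the set. This removes the dependence of the constants on the size of the trajectory, and shows that the multipliers also approach a neighborhood of their equilibrium value. No result of [1], [2], or [6] is used.

## II. Preliminaries

*1) Notation:* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $[x]^+$ for the componentwise positive part. The projection $\Pi_{\mathcal X}$ onto a nonempty closed convex set $\mathcal X$ is nonexpansive and satisfies
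$$(x-\Pi_{\mathcal X}(x))^\top(\Pi_{\mathcal X}(x)-y)\ge 0\quad\text{for all } y\in\mathcal X. \tag{1}$$

*2) Variational inequalities and KKT points:* A point $h^*\in\mathcal H$ solves $\mathrm{VI}(\mathcal H,F)$ if $F(h^*)^\top(h-h^*)\ge0$ for all $h\in\mathcal H$. The map $F$ is *monotone* if $(F(x)-F(y))^\top(x-y)\ge0$ for all $x,y$, and *strictly monotone* if, in addition, equality forces $x=y$. A continuous, strictly monotone map has exactly one solution on a nonempty compact convex set [14, Ch. 2]. We consider
$$\mathcal H=\{h\in\mathbb R^n \mid Ah=b,\ q(h)\le0\}, \tag{2}$$
where $q:\mathbb R^n\to\mathbb R^s$ has convex, continuously differentiable components. A *KKT point* is a triple $(h^*,\lambda^*,\mu^*)$ with $h^*\in\mathcal H$ and
$$F(h^*)+Dq(h^*)^\top\lambda^*+A^\top\mu^*=0,\qquad \lambda^*\ge0,\qquad q(h^*)^\top\lambda^*=0. \tag{3}$$
The *LICQ* holds at $h^*$ if the rows of $A$ and the gradients of the inequalities active at $h^*$ are linearly independent.

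Section IV-C uses the Lagrange multiplier rule [15, Sec. 28] in the following form. Let $J,V$ be real-valued convex functions and $\mathcal K$ a closed convex set containing a point where $V<r$. If $p$ minimizes $J$ over $\{z\in\mathcal K\mid V(z)\le r\}$, then $p$ minimizes $J+tV$ over $\mathcal K$ for some $t\ge0$ with $t(V(p)-r)=0$.

*3) Supermartingales:* A nonnegative supermartingale converges to a finite limit with probability one [16, Ch. 11].

*4) Conditional value-at-risk:* Fix $\alpha\in(0,1]$. For a random variable $Z$ with i.i.d. samples $Z_1,\dots,Z_N$, the value $\rho=\mathrm{CVaR}_\alpha[Z]$ and its empirical estimate are
$$\rho=\inf_{\eta\in\mathbb R}\Big\{\eta+\frac1\alpha\,\mathbb E[Z-\eta]^+\Big\},\qquad \hat\rho=\inf_{\eta\in\mathbb R}\Big\{\eta+\frac1{N\alpha}\sum_{j=1}^N[Z_j-\eta]^+\Big\}. \tag{4}$$

**Lemma II.1** *(Error of the empirical CVaR):* If $\rho$ is finite and $|\hat\rho-\rho|\le B$ with probability one, then $\mathbb E|\hat\rho-\rho|\le B/(\alpha\sqrt N)$.

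*Proof.* Let $\pi(u)=\mathbb P(Z>u)$, and let $\hat\pi(u)$ be the fraction of samples exceeding $u$. We have $\mathbb E[Z-\eta]^+=\int_\eta^\infty\pi(u)\,du$, and likewise for the sample average. Comparing the two objectives in (4) gives
$$|\hat\rho-\rho|\le\frac1\alpha\int_{\mathbb R}|\hat\pi(u)-\pi(u)|\,du. \tag{5}$$
The variable $\hat\pi(u)$ has mean $\pi(u)$ and variance at most $1/(4N)$. So the integrand has mean at most $1/(2\sqrt N)$.

The second objective in (4) is at least the sample mean, and it equals $\max_jZ_j$ at $\eta=\max_jZ_j$. Hence $\min_jZ_j\le\hat\rho\le\max_jZ_j$. If $Z>\rho+B$ had positive probability, then with positive probability all samples, and therefore $\hat\rho$, would exceed $\rho+B$. The case $Z<\rho-B$ is excluded in the same way. Thus the integrand in (5) vanishes outside an interval of length $2B$, and the claim follows. ∎

## III. Problem statement

Let $C_i(h,\xi)$, $i=1,\dots,n$, be measurable costs depending on $h\in\mathbb R^n$ and a random vector $\xi$. Put $F_i(h)=\mathrm{CVaR}_\alpha[C_i(h,\xi)]$.

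At iteration $k$, an algorithm draws $N_k$ fresh i.i.d. samples of $\xi$ and estimates each $F_i(h^k)$ by (4). We write the resulting vector as $F(h^k)+\hat\beta^k$. The initial point, the step-sizes $\gamma^k>0$, and the sizes $N_k$ are deterministic. The hypotheses, which are those of [1] and hold throughout Section IV, are:

- **(A1)** $F:\mathbb R^n\to\mathbb R^n$ is continuous and strictly monotone, and the set (2) is nonempty and compact.
- **(A2)** $\sum_k\gamma^k=\infty$ and $\sum_k(\gamma^k)^2<\infty$.
- **(A3)** The errors are bounded with probability one: for a constant $B>0$, we have $\|\hat\beta^k\|\le B$ for all $k$.

Let $h^*$ be the solution of $\mathrm{VI}(\mathcal H,F)$. Given $\epsilon>0$, we seek $N_\epsilon$ such that $N_k\ge N_\epsilon$ for all $k$ implies
$$\limsup_{k\to\infty}\|h^k-h^*\|\le\epsilon\quad\text{with probability one.} \tag{6}$$

This formulation makes two conventions of [1] explicit. The proof there takes the error bound to be a constant. Its conclusion, written with $\lim$, is convergence to the closed $\epsilon$-ball, which is (6). Section V shows that the statement is false if either convention is dropped. Remark IV.6 treats path-dependent error bounds.

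Let $\mathcal F_k$ be the $\sigma$-algebra generated by the samples drawn before iteration $k$. Conditionally on $\mathcal F_k$, the point $h^k$ is fixed and the new samples are i.i.d. By (A3), Lemma II.1 applies to each component for almost every past, so
$$\mathbb E\big[\|\hat\beta^k\|\,\big|\,\mathcal F_k\big]\le\frac{nB}{\alpha\sqrt{N_k}}. \tag{7}$$

## IV. Convergence of the algorithms for solving $\mathrm{VI}(\mathcal H,F)$

Each algorithm will be written as
$$z^{k+1}=\Pi_{\mathcal K}\big(z^k-\gamma^k(M(z^k)+e^k)\big),\qquad z^0\in\mathcal K. \tag{8}$$
Here $\mathcal K$ is closed and convex, $M$ is continuous and monotone on $\mathcal K$, and $e^k$ is $\mathcal F_{k+1}$-measurable. For $\delta>0$, call a nonempty closed convex set $\mathcal T\subseteq\mathcal K$ *$\delta$-sharp* if
$$M(p)^\top(z-p)\ge\delta\|z-p\|\quad\text{whenever } z\in\mathcal K \text{ and } p=\Pi_{\mathcal T}(z). \tag{9}$$

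**Lemma IV.1** *(Convergence to a sharp set):* Let $\mathcal T$ be $\delta$-sharp and let $\mathbb E[\|e^k\|\mid\mathcal F_k]\le\delta/2$ for all $k$. Suppose that $\{z^k\}$ and $\{e^k\}$ are bounded with probability one, possibly with path-dependent bounds. Then $d_k:=\mathrm{dist}(z^k,\mathcal T)\to0$ with probability one.

*Proof.* Put $p=\Pi_{\mathcal T}(z^k)$ and $g^k=M(z^k)+e^k$. Monotonicity and (9) give $M(z^k)^\top(z^k-p)\ge\delta d_k$. Since $\Pi_{\mathcal K}$ is nonexpansive and fixes $p$,
$$d_{k+1}^2\le\|z^k-p-\gamma^kg^k\|^2\le d_k^2-2\gamma^k(\delta-\|e^k\|)\,d_k+(\gamma^k)^2\|g^k\|^2. \tag{10}$$
Suppose first that $\|g^k\|\le R$ for all $k$, with $R$ constant. Then
$$\mathbb E[d_{k+1}^2\mid\mathcal F_k]\le d_k^2-\delta\gamma^kd_k+R^2(\gamma^k)^2. \tag{11}$$
Thus $d_k^2+\delta\sum_{j<k}\gamma^jd_j+R^2\sum_{j\ge k}(\gamma^j)^2$ is a nonnegative supermartingale, and it converges. It follows that $\sum_k\gamma^kd_k<\infty$ and that $d_k$ converges. The limit is zero because $\sum_k\gamma^k=\infty$.

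For path-dependent bounds, fix an integer $R\ge\delta$, and let $I_k$ be the indicator of the event that $\|g^j\|\le R$ for all $j<k$. With $R$ in place of $\|g^k\|$, the right side of (10) is at least $(d_k-\gamma^k\delta)^2\ge0$. Its product with $I_k$ therefore bounds $I_{k+1}d_{k+1}^2$. So (11) holds for the sequence $I_kd_k$, which then tends to zero. On almost every path, some $R$ makes all $I_k$ equal to one. ∎

In each application $\|e^k\|\le\|\hat\beta^k\|$. By (A3) and (7), the hypotheses on $e^k$ then hold as soon as every $N_k$ is at least
$$N(\delta):=\left\lceil\Big(\frac{2nB}{\alpha\delta}\Big)^2\right\rceil. \tag{12}$$

### A. Projected algorithm

The first algorithm of [1] is
$$h^{k+1}=\Pi_{\mathcal H}\big(h^k-\gamma^k(F(h^k)+\hat\beta^k)\big),\qquad h^0\in\mathcal H. \tag{13}$$

**Proposition IV.2** *(Convergence of the projected algorithm):* For every $\epsilon>0$ there is $N_\epsilon$ such that the iterates of (13) satisfy (6) whenever $N_k\ge N_\epsilon$ for all $k$.

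*Proof.* Take $\mathcal K=\mathcal H$, $M=F$, $e^k=\hat\beta^k$, and
$$\mathcal T=\{p\in\mathcal K\mid\|p-h^*\|\le\epsilon\},\qquad \Sigma=\{p\in\mathcal K\mid\|p-h^*\|=\epsilon\}. \tag{14}$$
On the compact set $\Sigma$ we have $F(p)^\top(p-h^*)>F(h^*)^\top(p-h^*)\ge0$. Hence there is $\delta>0$ with
$$M(p)^\top(p-h^*)\ge\delta\epsilon\quad\text{for all } p\in\Sigma. \tag{15}$$
For $z\in\mathcal K\setminus\mathcal T$, the projection $p=\Pi_{\mathcal T}(z)$ is the point where the segment from $h^*$ to $z$ meets $\Sigma$. So $z-p=\|z-p\|(p-h^*)/\epsilon$, and (15) gives (9). Lemma IV.1 yields (6) with $N_\epsilon=N(\delta)$. ∎

The sample size is explicit. For instance, if $F$ is strongly monotone with modulus $c_F$, then (15) holds with $\delta=c_F\epsilon$, and $O(\epsilon^{-2})$ samples per iteration suffice.

### B. Subspace-constrained algorithm

Let $\mathcal H_{\rm aff}=\{h\mid Ah=b\}$ and $\mathcal H_{\rm ineq}=\{h\mid q(h)\le0\}$. Let $L$ be the matrix of the orthogonal projection onto $\mathcal S=\ker A$. For a penalty parameter $c>0$, the second algorithm is
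$$h^{k+1}=h^k-\gamma^kL\Big(F(h^k)+c\big(h^k-\Pi_{\mathcal H_{\rm ineq}}(h^k)\big)+\hat\beta^k\Big),\qquad h^0\in\mathcal H_{\rm aff}. \tag{16}$$
We choose $c$ by a standard compactness argument, familiar from Finsler's lemma on quadratic forms.

**Lemma IV.3** *(Choice of a weight):* Let $\phi\ge0$ and $\psi$ be continuous on a compact set $\Sigma$, with $\psi>0$ wherever $\phi=0$. Then there are $c_0,\kappa>0$ such that $c\phi+\psi\ge\kappa$ on $\Sigma$ for all $c\ge c_0$.

*Proof.* The relatively open sets $\{c\phi+\psi>0\}$, $c>0$, increase with $c$ and cover $\Sigma$. So one of them, say for $c=c_0$, equals $\Sigma$. By compactness, $c_0\phi+\psi$ has a positive lower bound $\kappa$. ∎

**Proposition IV.4** *(Convergence of the subspace-constrained algorithm):* For every $\epsilon>0$ there are $c_\epsilon$ and $N_\epsilon$ with the following property. If $c\ge c_\epsilon$, $N_k\ge N_\epsilon$ for all $k$, and the iterates of (16) are bounded with probability one, then (6) holds. Neither threshold depends on the bound on the iterates, which may vary with the path.

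*Proof.* Take $\mathcal K=\mathcal H_{\rm aff}$ and $M(h)=F(h)+c(h-\Pi_{\mathcal H_{\rm ineq}}(h))$. This map is monotone because projections are nonexpansive. Since $\Pi_{\mathcal K}(h-v)=h-Lv$ for $h\in\mathcal K$, the recursion (16) is (8) with $e^k=\hat\beta^k$.

Define $\mathcal T$ and $\Sigma$ by (14). Then $M(p)^\top(p-h^*)=c\phi(p)+\psi(p)$, where
$$\phi(p)=\big(p-\Pi_{\mathcal H_{\rm ineq}}(p)\big)^\top(p-h^*),\qquad \psi(p)=F(p)^\top(p-h^*).$$
By (1), $\phi(p)\ge\mathrm{dist}(p,\mathcal H_{\rm ineq})^2$. So a zero of $\phi$ in $\Sigma$ lies in $\mathcal H\setminus\{h^*\}$, where $\psi>0$. Lemma IV.3 gives (15) with $\delta=\kappa/\epsilon$ for all $c\ge c_\epsilon:=c_0$. As in the previous proof, (15) implies (9), and Lemma IV.1 applies with $N_\epsilon=N(\delta)$. ∎

### C. Multiplier-driven algorithm

Let $q$ now be affine, with Jacobian $Q$. Starting from $h^0\in\mathcal H_{\rm aff}$ and $\lambda^0\ge0$, the third algorithm is
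$$h^{k+1}=h^k-\gamma^kL\big(F(h^k)+Q^\top\lambda^k+\hat\beta^k\big),\qquad \lambda^{k+1}=\big[\lambda^k+\gamma^kq(h^k)\big]^+. \tag{17}$$
The map behind (17) is not strictly monotone in $\lambda$, and a ball need not be sharp. We replace the ball by an ellipsoid.

**Proposition IV.5** *(Convergence of the multiplier-driven algorithm):* Let $q$ be affine, let the LICQ hold at $h^*$, and let $(h^*,\lambda^*,\mu^*)$ be a KKT point. For every $\epsilon>0$ there is $N_\epsilon$ with the following property. If $N_k\ge N_\epsilon$ for all $k$ and the iterates of (17) are bounded with probability one, then
$$\limsup_{k\to\infty}\|(h^k,\lambda^k)-(h^*,\lambda^*)\|\le\epsilon\quad\text{with probability one.}$$
The threshold does not depend on the bound on the iterates, which may vary with the path.

*Proof.* Use the coordinates $(x,y)=(h-h^*,\lambda-\lambda^*)$, and put
$$G=QL,\qquad \sigma=-q(h^*)\ge0,\qquad f(x)=L\big(F(h^*+x)-F(h^*)\big).$$
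By (3) and $LA^\top=0$, we have $L(F(h^*)+Q^\top\lambda^*)=0$. Thus (17) is (8) with
$$\mathcal K=\mathcal S\times\{y\mid y\ge-\lambda^*\},\qquad M(x,y)=\big(f(x)+G^\top y,\ \sigma-Gx\big),\qquad e^k=(L\hat\beta^k,0).$$
The map $M$ is monotone on $\mathcal K$, since $f$ is strictly monotone on $\mathcal S$ and the terms in $G$ form a skew-symmetric map.

*Choice of the set.* On $\Sigma=\{p=(x,y)\in\mathcal K\mid\epsilon/2\le\|p\|\le\epsilon\}$ define
$$\phi(p)=M(p)^\top p=f(x)^\top x+\sigma^\top y,$$
$$\psi(p)=(f(x)+G^\top y)^\top G^\top y-\|\sigma-Gx\|\,\|Gx\|.$$
If $\sigma_i>0$, then $\lambda_i^*=0$ and so $y_i\ge0$. Hence $\phi\ge0$, and $\phi(p)=0$ forces $x=0$ and $y_i=0$ for every inactive constraint. At such a point $y\ne0$, so by the LICQ the vector $Q^\top y$ is not in the row space of $A$. Therefore $\psi(p)=\|LQ^\top y\|^2>0$.

By Lemma IV.3, we can fix $c>2\|G\|$ and $\kappa>0$ with $c\phi+\psi\ge\kappa$ on $\Sigma$. Set
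$$V(p)=c\|p\|^2+2y^\top Gx,\qquad \mathcal T=\{p\in\mathcal K\mid V(p)\le c\epsilon^2/2\}.$$
We have $\frac c2\|p\|^2\le V(p)\le\frac{3c}2\|p\|^2$. So the quadratic form $V$ is convex, $\mathcal T$ lies in the closed $\epsilon$-ball, and every $p\in\mathcal K$ with $V(p)=c\epsilon^2/2$ lies in $\Sigma$.

*Sharpness.* Let $z\in\mathcal K\setminus\mathcal T$ and $p=(x,y)=\Pi_{\mathcal T}(z)$. Since $0\in\mathcal K$ and $V(0)=0$, the multiplier rule shows that $p$ minimizes $\|\cdot-z\|^2+tV$ over $\mathcal K$ for some $t\ge0$. As $p\ne z$, we have $t>0$, and hence $p\in\Sigma$. The first-order condition for this minimum is
$$z-p=t\big(cp+(G^\top y,\,w)\big), \tag{18}$$
where $w_i=(Gx)_i$ if $y_i>-\lambda_i^*$, and $w_i\le(Gx)_i$ if $y_i=-\lambda_i^*$. No component normal to $\mathcal S$ appears, because all terms in the first block lie in $\mathcal S$.

If $y_i=-\lambda_i^*$, the corresponding coordinate of $z-p$ is nonnegative, so (18) gives $w_i\ge c\lambda_i^*\ge0$. Consequently $\|w\|\le\|Gx\|$. Now (18) yields
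$$\|z-p\|\le t(c+\|G\|)\|p\|\le2tc\epsilon,\qquad M(p)^\top(z-p)\ge t\big(c\phi(p)+\psi(p)\big)\ge t\kappa.$$
Thus (9) holds with $\delta=\kappa/(2c\epsilon)$, and Lemma IV.1 applies with $N_\epsilon=N(\delta)$. ∎

**Remark IV.6** *(Path-dependent error bounds):* Replace (A3) by $\sup_k\|\hat\beta^k\|<\infty$ with probability one. All three propositions remain true if the variables $C_i(h,\xi)-F_i(h)$ are uniformly integrable as $h$ ranges over a fixed set containing the iterates. Indeed, for $r>0$, use $\mathbb E|\hat\pi(u)-\pi(u)|\le2\min\{\pi(u),1-\pi(u)\}$ outside $[\rho-r,\rho+r]$ in (5). This gives
$$\mathbb E|\hat\rho-\rho|\le\frac1\alpha\Big(\frac r{\sqrt N}+2\,\mathbb E\big[|Z-\rho|-r\big]^+\Big).$$
Choosing first $r$ and then $N$ large makes the right side at most $\delta/(2n)$, uniformly in $h$. This is all that Lemma IV.1 requires. •

## V. Examples

The following examples justify the two conventions of Section III. Both use (13) with $n=1$, $A=0$, and $b=0$. Neither is needed for the proofs above.

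*1) A path-dependent error bound alone is not enough.* Let $\alpha=1$, so that (4) gives the mean and the sample mean. Take $\mathcal H=[0,1]$, $h^0=0$, $\gamma^k=1/(k+2)$, and $\xi$ uniform on $[0,1]$. With $x_j=j/(j+1)$ for $j\ge0$, define
$$C(x_j,\xi)=x_j-1+2^{j+1}\,\mathbf 1\{\xi\le2^{-j-1}\},$$
and let $C(h,\xi)=h$ at all other $h$. Then $F(h)=h$ and $h^*=0$.

Fix any $N$ and let $N_k=N$ for all $k$. Since $x_j+\gamma^j(1-x_j)=x_{j+1}$, with probability $\prod_j(1-2^{-j-1})^N>0$ we have $h^k=x_k$ and $\hat\beta^k=-1$ for all $k$. On this event $h^k\to1$.

On any other path, the first $k$ with $h^k\ne x_k$ has $h^k<x_k$. All later iterates stay below $x_k$: a later step from $x_j$ with $j<k$ ends strictly below $x_{j+1}$, and a step from any other point does not increase $h$. The errors on this path are therefore bounded by $2^k$. So the errors are bounded on every path, yet (6) fails for every $\epsilon<1$ and every $N$.

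*2) The limit in (6) need not exist.* Let $\alpha=1/2$, $\mathcal H=[-2,2]$, and $C(h,\xi)=h+\xi$, with $\xi$ uniform on $\{0,1\}$. Then $F(h)=h+1$. The error is $-[1-2\bar\xi]^+$, where $\bar\xi$ is the sample mean. Its expectation is $-b_N$, with $0<b_N\le1$ and $b_N\to0$.

If $N_k=N$ from some index on, (13) is an unbiased SA scheme for the map $h+1-b_N$, so $h^k\to h^*+b_N$ by the classical argument of [5]. Now alternate between two arbitrarily large sizes $N,N'$ with $b_N\ne b_{N'}$. Make the $j$-th block so long that its last iterate is within $1/j$ of the corresponding limit with probability at least $1-2^{-j}$. By the Borel–Cantelli lemma, both $b_N$ and $b_{N'}$ are almost surely limit points of $|h^k-h^*|$.

## VI. Conclusions

The three convergence results of [1] follow from inequality (10), applied to a ball for the first two algorithms and to an ellipsoid for the third. Sharpness involves the map only near the solution, and monotonicity carries it to the whole domain. This is why the sample sizes do not depend on the size of the trajectory. As in [1], boundedness of the iterates remains a hypothesis for the last two algorithms.
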